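# Reusable Denoising Learning Periods for Online Vertical Federated Learning under Gaussian Noise of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online vertical federated learning over noisy links, clean feature embeddings may be available only during an initial learning period. The server must then denoise a stream that keeps changing, partly because the sensors train on its outputs. This paper studies how long the period must be. We consider $m$-dimensional embeddings, $n$ clean samples, $T$ later rounds, and squared-error regret against the best of $M$ arbitrary denoisers. The noise is Gaussian, with a fixed unknown covariance whose eigenvalues lie between known positive constants. Up to an additive $\tilde O(m^2\log M/T)$, the minimax regret per round has order $\min\{m,m^2/n,(\log M)/n\}$ if the stream drifts arbitrarily but ignores the server. It has order $\min\{m,m^2/n\}$, already for $M=2$, if the stream can depend on the noise of the learning period. Our main result concerns streams that do not see this noise but may react to every output of the server. For $n\ge4\log_2(2m)$, an algorithm running in time polynomial in $m,n,M,T$ attains the first rate, up to the same additive term and a factor polylogarithmic in $m,n,T$. Its core is a deterministic mechanism that answers $k$ adaptively chosen linear queries of unit Frobenius norm about the covariance, with squared error $\log(2k)\,\mathrm{polylog}(mn)/n$.

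**Index Terms.** Vertical Federated Learning, Online Denoising, Minimax Regret, Adaptive Data Analysis.

## I. Introduction

In vertical federated learning (VFL), several sensors observe different features of the same sample. Each uploads an embedding of its features, and a server combines the embeddings. On an industrial assembly line, the samples arrive as a stream and the uploads are noisy. The DAO-VFL algorithm of Wang, Zhong, Liu, Liu and Zhang [1] addresses this with a *denoising learning period*. For the first $T_{dl}$ rounds, the server also receives the clean embeddings and fits a denoising autoencoder. Afterwards it broadcasts denoised embeddings, and the sensors train on them.

Clean embeddings require dedicated lines or redundant sensors, so $T_{dl}$ should be small. The experiments in [1] indicate that a longer period helps. Their regret bound, however, takes the denoising error as a given constant $\beta_d$ and does not relate it to $T_{dl}$.

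Three difficulties stand in the way of such a relation. First, the embeddings drift, so a denoiser fitted during the learning period can become useless. Second, the noise may be correlated across coordinates and sensors, and its covariance has about $m^2/2$ unknown entries. Third, the system is a closed loop. Outputs of the denoiser change the feature models, which produce its next inputs. Later embeddings therefore depend on the sample used to calibrate the denoiser, and they can overfit that sample.

We resolve these difficulties for Gaussian noise whose unknown covariance is fixed in time and has eigenvalues in a known constant range. With $n$ clean embeddings and $M$ candidate denoisers, the contributions are the following. All upper bounds on regret per round carry an additive $\tilde O(m^2\log M/T)$.

1. We determine the minimax regret per round in two extreme cases. It has order $\min\{m,m^2/n,(\log M)/n\}$ under arbitrary drift without feedback. It has order $\min\{m,m^2/n\}$ when the calibration noise is exposed to the stream.
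2. We show that feedback through the server's outputs costs only polylogarithmic factors when $n\ge4\log_2(2m)$. The algorithm uses the denoisers as black boxes and runs in time polynomial in $m,n,M,T$.
3. We introduce the *covariance cascade*, which answers adaptive linear queries about a Gaussian covariance of bounded operator norm. Its squared error is logarithmic in the number of queries and polylogarithmic in the dimension.
4. For convex online VFL with one local iteration, we derive a learning regret bound with explicit dependence on the learning period.

Section II discusses earlier work, and Section III sets up the model. Section IV describes the denoising algorithm, whose regret is analyzed in Section V. Section VI presents the cascade, and Section VII lists what remains open. All proofs are in the appendices.

## II. Related Work

### A. VFL with Corrupted Embeddings

Castiglia et al. [2] prove convergence with compressed embeddings when the compression error vanishes. Valdeira et al. [3] remove that requirement through error feedback, which stores a surrogate for each sample of a fixed dataset. The online problem with a denoising learning period is due to [1]. None of these works quantifies how many clean embeddings are needed.

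### B. Denoising with Little Clean Data

For known Gaussian noise, Stein's identity [4] estimates the risk of a smooth denoiser without clean data. Ramani, Blu and Unser [5] implement it with random probes. Competing with a fixed denoiser on an individual sequence is the sequential compound problem [6], and sharp rates for the scalar empirical Bayes version were obtained recently [7]. Unknown noise is considered in [8], [9], and the sample complexity of self-supervised denoising in [10], [11]. To our knowledge, these works do not treat a calibration sample that is reused on a stream reacting to the denoiser.

Our reduction from denoising to covariance queries combines the probes of [5], Richardson extrapolation, the $Q$-aggregation identity [12] and the Prod update [13].

### C. Adaptive Data Analysis

Reusing a sample for adaptively chosen queries is the subject of [14], [15]. Their mechanisms need a sample size polynomial in either the number of queries or the data dimension. For arbitrary distributions and statistical queries in high dimension, a polynomial cost is unavoidable [16], [17]. For Gaussian statistics, adding noise to the answers gives squared error of order $\sqrt k/n$ for $k$ queries [18].

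The cascade borrows two ideas from this literature. One is a union bound over short transcripts [14], [19]. The other is a public estimate that is corrected only when it is wrong [20]. The new element, as far as we know, is a chain of estimates that correct one another, together with a potential showing that the top of the chain is never corrected. The lower bounds of [16], [17] do not apply, because our data are Gaussian and our queries are quadratic.

## III. System Model

There are $K$ sensors and one server. In each round, the embeddings of one sample are stacked into a vector $h_t\in\mathbb R^m$. The server receives
$$y_t=h_t+\xi_t,\qquad \xi_t\sim N(0,\Sigma).$$
The matrix $\Sigma$ is unknown. After rescaling, $I\preceq\Sigma\preceq\kappa I$ for a known constant $\kappa>1$.

During the learning period, the server also receives $n\ge1$ clean embeddings and broadcasts these. Thus $n=T_{dl}$, or $n=NT_{dl}$ if each of those rounds carries $N$ uploads. Subtraction gives the *residuals* $Z=(Z_1,\dots,Z_n)$, which are independent $N(0,\Sigma)$ vectors.

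We number the later rounds $t=1,\dots,T$. In these rounds the server sees only $y_t$ and broadcasts an estimate $\hat h_t$.

Let $f_1,\dots,f_M:\mathbb R^m\to\mathbb R^m$, with $M\ge2$, be candidate denoisers, such as autoencoders with different weights. The *denoising regret* is
$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T\|\hat h_t-h_t\|^2-\min_{i\le M}\sum_{t=1}^T\|f_i(y_t)-h_t\|^2\Big].$$

The embeddings may always depend on $\Sigma$, on the candidates, and on randomness private to the stream. We distinguish three kinds of stream.

- **Open loop.** The embeddings depend on nothing else.
- **Sealed loop.** The vector $h_t$ may also depend arbitrarily on $(y_s,\hat h_s)_{1\le s<t}$.
- **Exposed loop.** The vector $h_t$ may in addition depend on $Z$.

Training the feature models on the broadcasts produces a sealed loop. The loop becomes exposed if, for example, the server echoes the noisy uploads during the learning period.

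For each kind of stream, take the supremum of $\mathcal R_T$ over $\Sigma$ and streams, then the infimum over servers, then the supremum over candidates. Call the results $\mathfrak R^{\rm open}\le\mathfrak R^{\rm sealed}\le\mathfrak R^{\rm exposed}$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

## IV. Online Denoising through Covariance Queries

The server never fits a denoiser to the clean embeddings. It uses the residuals only through a *covariance oracle*, which receives a matrix $Q$ and returns an estimate of $\langle\Sigma,Q\rangle$. Set
$$L=\lceil8\log(2mT)\rceil,\quad R=4\sqrt{\kappa mL},\quad b=\lceil\sqrt m\,L^5\rceil,\quad \eta=\frac{c_1}{b^2R^2},$$
where $c_1=c_1(\kappa)$ is sufficiently small.

> **Algorithm 1: Online denoising**
>
> Set $w_i=1/M$ for all $i$. Split the rounds into consecutive batches of length $b$, the last possibly shorter. For each batch $\mathcal B$:
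>
> 1. In each round $t\in\mathcal B$, broadcast (1) and compute the probes (2).
> 2. After the batch, submit the queries (3).
> 3. Update the weights by (4).

*1) Embedding denoising.* Let $v_i(y)$ be the projection of $y-f_i(y)$ onto the centered ball of radius $R$. The server broadcasts
$$\hat h_t=y_t-\bar v(y_t),\qquad \bar v=\sum_iw_iv_i. \tag{1}$$

*2) Denoiser probing.* For $p=1,\dots,L$, let
$$\tau_p=\frac{p^2}{12L^3\sqrt m},\qquad \omega_p=2(-1)^{p-1}\binom{2L}{L+p}\Big/\binom{2L}{L}.$$
In round $t$, the server draws a fresh $m\times m$ standard Gaussian matrix $\Gamma$ with columns $\zeta_1,\dots,\zeta_m$. For a map $g:\mathbb R^m\to\mathbb R^m$, define
$$J_t(g)=\mathbf 1\{\|\Gamma\|_{\rm op}\le R\}\sum_{p=1}^L\frac{\omega_p}{m\sqrt{\tau_p}}\sum_{q=1}^m g(y_t+\sqrt{\tau_p}\,\zeta_q)\,\zeta_q^\top. \tag{2}$$
This matrix plays the role of the Jacobian of $g$, even when $g$ is discontinuous.

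*3) Covariance querying.* Put $g_{ji}=v_j-v_i$. For each $j<i$, the server submits
$$Q_{ji}=\sum_{t\in\mathcal B}J_t(g_{ji}). \tag{3}$$
It clips the answer to $[-\kappa\sqrt m\|Q_{ji}\|_F,\ \kappa\sqrt m\|Q_{ji}\|_F]$, an interval that contains the true value. Call the result $a_{ji}$, and set $a_{ij}=-a_{ji}$ and $a_{ii}=0$.

*4) Weight updating.* Let $U_{ji}=\sum_{t\in\mathcal B}\langle g_{ji},\bar v+\tfrac12(v_j+v_i)\rangle(y_t)$. The update is
$$\hat\rho_i=\sum_jw_j(U_{ji}-2a_{ji}),\qquad w_i\leftarrow w_i(1+\eta\hat\rho_i). \tag{4}$$
Antisymmetry gives $\sum_iw_i\hat\rho_i=0$, so the weights keep summing to one. Appendix C shows that they stay positive.

**Remark 1.** Each round evaluates every candidate $mL+1$ times. With the oracles used below, the number of arithmetic operations and eigendecompositions is polynomial in $m,n,M,T$. If the candidates are all quantized networks of one architecture, then $\log M$ is proportional to the number of weight bits. The regret bounds still apply in that case, but the running time is exponential in the number of bits.

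## V. Regret Analysis

The analysis uses two assumptions.

**Assumption 1.** The noise vectors are independent $N(0,\Sigma)$ vectors with a fixed covariance satisfying $I\preceq\Sigma\preceq\kappa I$. They are independent of the private randomness of the stream and of the server.

**Assumption 2.** The candidates are measurable.

The embeddings need not be bounded, and the candidates need not be continuous. Write
$$\Xi=m^2\log^{11}(2mT)\log M .$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $m,n,T\ge1$ and $M\ge2$.*

*(i) Open loop:*
$$cT\min\Big\{m,\frac{m^2}n,\frac{\log M}n\Big\}\le\mathfrak R^{\rm open}\le CT\min\Big\{m,\frac{m^2}n,\frac{\log M}n\Big\}+C\Xi .$$

*(ii) Exposed loop:*
$$cT\min\Big\{m,\frac{m^2}n\Big\}\le\mathfrak R^{\rm exposed}\le CT\min\Big\{m,\frac{m^2}n\Big\}+C\Xi .$$

*(iii) Sealed loop: if $n\ge4\log_2(2m)$, then Algorithm 1 with the oracle of Section VI satisfies, for every sealed stream,*
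$$\mathcal R_T\le CT\,\frac{\log^3(2mn)\,\log(MTmn)}{n}+C\Xi .$$

*Proof.* See Appendix D. ∎

Theorem 1 has three consequences.

First, the required learning period is governed by the candidates rather than by the dimension. Over a long horizon in open loop, $n=O((\log M)/\varepsilon)$ clean embeddings give excess squared error $\varepsilon$ per round, however far the stream drifts.

Second, exposing the residuals is expensive. With two candidates and $n\ge m$, the leading term grows by a factor of order $m^2$.

Third, feedback through the broadcasts is almost free. Part (iii), together with $\mathfrak R^{\rm sealed}\le\mathfrak R^{\rm exposed}$, matches the lower bound in (i) up to polylogarithmic factors and $\Xi$. The term $\Xi$ is at most $T(\log M)/n$ once $T\ge nm^2\log^{11}(2mT)$.

The upper bounds rest on one reduction. Define the relative error of the oracle on a batch by
$$\epsilon_{\mathcal B}=\max_{j<i}\frac{|a_{ji}-\langle\Sigma,Q_{ji}\rangle|}{\|Q_{ji}\|_F},$$
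with $0/0=0$. Clipping ensures $\epsilon_{\mathcal B}\le2\kappa\sqrt m$.

**Theorem 2.** *Under Assumptions 1 and 2, for every oracle and each of the three kinds of stream, Algorithm 1 satisfies*
$$\mathcal R_T\le CT\max_{\mathcal B}\mathbb E\,\epsilon_{\mathcal B}^2+C\Xi .$$

*Proof.* See Appendix C. ∎

We now return to the learning regret of [1], $\mathrm{Reg}_T=\sum_tF_t(\Theta^t)-\min_\Theta\sum_tF_t(\Theta)$. Here $\Theta$ collects the head and feature models. The raw data are fixed in advance.

**Assumption 3.** Each $F_t$ is convex and differentiable on a compact convex set of diameter $D$. The gradient $\hat G^t$ computed from the broadcast satisfies $\|\hat G^t\|\le\Lambda$ and $\|\hat G^t-\nabla F_t(\Theta^t)\|\le\beta\|\hat h_t-h_t\|$.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $n\ge4\log_2(2m)$. Let the server denoise as in Theorem 1(iii), and let the model take one projected gradient step of size $D/(\Lambda\sqrt T)$ per round. Put $e_*^2=T^{-1}\,\mathbb E\min_i\sum_t\|f_i(y_t)-h_t\|^2$. Then*
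$$\mathbb E\,\mathrm{Reg}_T\le D\Lambda\sqrt T+CD\beta\sqrt{T\Xi}+D\beta T\Big(e_*+C\sqrt{\frac{\log^3(2mn)\log(MTmn)}n}\Big).$$

*Proof.* See Appendix E. ∎

The last parenthesis takes the place of the constant $\beta_d$ in [1]. It is the error of the best candidate in hindsight on the realized training trajectory, plus an explicit cost for the finite learning period. The floor $e_*$ remains.

## VI. Adaptive Reuse of the Learning Period

In a sealed loop, the queries (3) depend on earlier answers. The empirical covariance $\hat\Sigma$ is unsafe against such queries. An analyst who knows $\Sigma$ can read off its entries and then ask $Q=\hat\Sigma-\Sigma$, which produces squared relative error of order $m^2/n$.

In this section we rescale so that $0\preceq\Sigma\preceq I$. Symmetrizing and normalizing a query, we may assume that it is symmetric with $\|Q\|_F\le1$.

To *trim $Q$ at level $\alpha$* is to set to zero all its eigenvalues of magnitude above $1/\alpha$. The removed eigenvalues satisfy $\sum|\lambda|\le\alpha\sum\lambda^2\le\alpha$. Trimming therefore changes $\langle\Sigma,Q\rangle$ by at most $\alpha$.

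*1) Parameters.* For at most $k$ queries and failure probability $\delta\in(0,1)$, set
$$r=1+\lceil\log_2(mn)\rceil,\quad n_0=\lfloor n/r\rfloor,\quad H=k+mn,\quad \ell=\log\frac{32rH}\delta,\quad \alpha^2=\frac{240\,\ell}{n_0}.$$
The condition $n\ge4\log_2(2m)$ implies $r\le n$.

*2) Levels.* There are levels $0,1,\dots,r$. Each holds symmetric matrices $A_j$ and $B_j$, initially zero. Level $j\ge1$ also owns $n_0$ residuals, disjoint from those of the other levels, with empirical second moment $\hat\Sigma_j$.

For $j\ge1$, let $P_j$ be the spectral projector of the current $A_j$ for the interval $(-2,2)$. For level $0$, put $P_0=0$ and $\hat\Sigma_0=0$. The *reading* of level $j$ on a query $Q$ is
$$a_j=\langle P_jQP_j,\ \hat\Sigma_j+A_j\rangle+\langle Q-P_jQP_j,\ B_j\rangle .$$
A *step of size $s$* at level $j$ is the simultaneous update
$$A_j\leftarrow A_j+sP_jQP_j,\qquad B_j\leftarrow B_j+s(Q-P_jQP_j),$$
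after which $P_j$ is recomputed. Thus a level stops using its residuals in directions where it has needed a large correction.

> **Algorithm 2: Covariance cascade**
>
> On receiving $Q$, trim it at level $\alpha$. Then repeat the following *sweep*.
>
> 1. Compute the readings $a_0,\dots,a_r$.
> 2. If $|a_{j+1}-a_j|\le\alpha$ for all $j$, or if $mn$ corrections have been made since initialization, answer $a_0$ and wait for the next query.
> 3. Otherwise take the smallest $j$ with $|a_{j+1}-a_j|>\alpha$, and let $\varsigma=\operatorname{sign}(a_{j+1}-a_j)$. *Correct edge $j$*: take a step of size $\varsigma\alpha/2$ at level $j$ and a step of size $-\varsigma\alpha/4$ at level $j+1$.

**Theorem 3.** *Let $0\preceq\Sigma\preceq I$ and $n\ge4\log_2(2m)$, and let the residuals be independent $N(0,\Sigma)$ vectors. Consider any randomized analyst that may know $\Sigma$, has access to the residuals only through the answers, and asks at most $k$ queries with $\|Q\|_F\le1$. With probability at least $1-\delta$, every answer of Algorithm 2 is within*
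$$(r+2)\alpha\le C\sqrt{\frac{\log^3(2mn)\,\log(2kmn/\delta)}{n}}$$
*of $\langle\Sigma,Q\rangle$.*

*Proof.* See Appendix B. ∎

The idea is that a level influences the run only through corrections of its two edges. Each correction reveals $O(\ell)$ bits about that level, but it removes more squared error than this many bits allow the analyst to find. Consequently edge $j$ is corrected fewer than $2^{-j}mn$ times. The top level is never corrected, so it stays accurate, and every answer is tied to it through $r$ short links.

## VII. Conclusion

For well-conditioned Gaussian noise of fixed unknown covariance, we have determined how the long-run denoising regret of online VFL depends on the learning period. The rates are tight up to constants for open and exposed loops. For sealed loops with $n\ge4\log_2(2m)$, they are tight up to polylogarithmic factors. One calibration sample can therefore be reused throughout training, provided the server controls how its residuals influence the broadcasts.

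We have not optimized the additive term $\Xi$, so the bounds need not be tight over short horizons. The exact logarithmic price of a sealed loop is also open. So are the cases of non-Gaussian or time-varying noise, and efficient optimization over exponentially many candidates.

## Appendix A: Standard Inequalities

For independent standard normal variables $G_i$, a real vector $\lambda$ and $u>0$, the sub-gamma bound for Gaussian quadratic forms [21, Sec. 2.4 and Example 2.12] states that
$$\Pr\Big(\Big|\sum_i\lambda_i(G_i^2-1)\Big|>2\|\lambda\|_2\sqrt u+2\|\lambda\|_\infty u\Big)\le2e^{-u}. \tag{5}$$

Let $\hat\Sigma$ be the empirical second moment of $n_0$ samples from $N(0,\Sigma)$ with $\Sigma\preceq I$, and let $A$ be a fixed symmetric matrix. Diagonalizing $\Sigma^{1/2}A\Sigma^{1/2}$ in (5) gives
$$\Pr\Big(|\langle\hat\Sigma-\Sigma,A\rangle|>2\|A\|_F\sqrt{u/n_0}+2\|A\|_{\rm op}\,u/n_0\Big)\le2e^{-u}. \tag{6}$$

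A standard Gaussian vector in $\mathbb R^m$ has norm above $\sqrt m+u$ with probability at most $e^{-u^2/2}$. The same bound holds for the event $\|\Gamma\|_{\rm op}>2\sqrt m+u$ [22]. Hence
$$\Pr(\|\xi_t\|>R)\le e^{-L},\qquad\Pr(\|\Gamma\|_{\rm op}>R)\le e^{-L}. \tag{7}$$

## Appendix B: Proof of Theorem 3

**Step 1: Structure of a level.** Fix $j\ge1$. A step leaves $A_j$ unchanged on $\ker P_j$, and changes it on the range of $P_j$ by a matrix of operator norm at most $1/2$. So $\|A_j\|_{\rm op}\le3$ always, and the range of $P_j$ can only shrink.

Because the range shrinks, $P_jB_jP_j=0$ always holds. On $\ker P_j$, the eigenvalues of $A_j$ have magnitude at least $2$. Therefore
$$\operatorname{rank}B_j\le2\dim\ker P_j\le\tfrac12\|A_j\|_F^2. \tag{8}$$

**Step 2: A potential.** For $0\le j\le r$, define
$$\Phi_j=\|A_j\|_F^2+2\langle\hat\Sigma_j-\Sigma,A_j\rangle+\|B_j\|_F^2-2\langle\Sigma,B_j\rangle .$$
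All these quantities start at zero. The matrices $P_jQP_j$ and $Q-P_jQP_j$ are orthogonal, so a step of size $s$ changes $\Phi_j$ by exactly
$$2s\,(a_j-\langle\Sigma,Q\rangle)+s^2\|Q\|_F^2 .$$

Let $\Psi=\sum_j2^j\Phi_j$. In a correction of edge $j$, the terms containing $\langle\Sigma,Q\rangle$ cancel. The change in $\Psi$ is at most
$$2^j\big(-\alpha|a_{j+1}-a_j|+\tfrac38\alpha^2\big)\le-2^j\alpha^2/2 .$$
Let $N_j$ be the total number of corrections of edge $j$, with $N_r=0$, and put $S=\sum_j2^jN_j$. At the end of the run,
$$\Psi\le-\alpha^2S/2. \tag{9}$$

We next bound the potentials from below. Since $A_0=0$, we have $\Phi_0\ge-\|\Sigma\|_F^2\ge-m$. For $j\ge1$, the inequality $|\langle\Sigma,B_j\rangle|\le\sqrt{\operatorname{rank}B_j}\,\|B_j\|_F$ shows that $\|B_j\|_F^2-2\langle\Sigma,B_j\rangle\ge-\operatorname{rank}B_j$. By (8),
$$\Phi_j\ge\tfrac12\|A_j\|_F^2+2\langle\hat\Sigma_j-\Sigma,A_j\rangle. \tag{10}$$

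**Step 3: Short descriptions.** Fix $j\ge1$. Condition on the analyst's randomness and on the residuals of all other levels.

Every sweep either answers a query or makes a correction, so there are at most $H$ sweeps. The *record* of level $j$ lists the sweep number, edge and sign of each correction involving that level. Its length is $N_{j-1}+N_j$, and there are at most $(4H)^N$ possible records of length $N$.

The run can be simulated from the record without knowing $\hat\Sigma_j$. In a listed sweep, perform the listed correction. In any other sweep, run Algorithm 2 while ignoring the edges incident to level $j$. This reproduces the run, because in an unlisted sweep the real algorithm either answers or corrects an edge that is not incident to level $j$. Neither the steps nor the answer $a_0$ require $\hat\Sigma_j$.

Applied to any possible record, this simulation produces a final matrix $A_j$ that does not depend on $\hat\Sigma_j$ and has operator norm at most $3$. Apply (6) with $u=N\ell$ to every record of length $N\ge1$. The total failure probability, over all levels, is at most
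$$r\sum_{N\ge1}2(4H)^Ne^{-N\ell}\le\delta/2 .$$

Outside this event, take $u=(N_{j-1}+N_j)\ell$ in (10). This gives
$$\Phi_j\ge\tfrac12\|A_j\|_F^2-4\|A_j\|_F\sqrt{u/n_0}-12u/n_0\ge-20(N_{j-1}+N_j)\,\ell/n_0 .$$
The bound also holds for an empty record, since then $\Phi_j=0$. Summing with weights $2^j$,
$$\Psi\ge-m-60\,\ell S/n_0=-m-\alpha^2S/4 .$$
Together with (9), this yields $S\le4m/\alpha^2<mn\le2^{r-1}$. Hence the limit of $mn$ corrections is never reached, and $N_{r-1}=0$.

**Step 4: Accuracy.** Consider the simulation for level $r$ with the empty record. Its trimmed queries are independent of $\hat\Sigma_r$. By (6), except with probability $2ke^{-\ell}\le\delta/2$, all of them satisfy
$$|\langle\hat\Sigma_r-\Sigma,Q\rangle|\le2\sqrt{\ell/n_0}+2\ell/(n_0\alpha)\le\alpha .$$

When $N_{r-1}=0$, this simulation is the real run, and $a_r=\langle\hat\Sigma_r,Q\rangle$. Since the limit is never reached, every answer satisfies $|a_0-a_r|\le r\alpha$. Trimming adds at most $\alpha$, so the total error is at most $(r+2)\alpha$. Finally, $n_0\ge n/(2r)$ gives the stated order. ∎

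## Appendix C: Proof of Theorem 2

Put $\nu=1/(mT)$. We repeatedly use $e^{-L/4}\le(mT)^{-2}$, and the fact that any fixed power of $L$ is $O(e^{L/4})$.

**Lemma 1.** *Fix $h$, and let $y=h+\xi$ with $\xi\sim N(0,\Sigma)$. Let $g$ be measurable with $\|g\|\le2R$ everywhere, and let $J$ be the probe (2) at $y$. Put $\bar J=\mathbb E[g(y)\xi^\top]\Sigma^{-1}$. Then:*

*(a) $\langle\Sigma,\bar J\rangle=\mathbb E\langle\xi,g(y)\rangle$ and $\|\bar J\|_F^2\le\mathbb E\|g(y)\|^2$.*

*(b) $\|J\|_F^2\le CbR^2$ and $\mathbb E\|J\|_F^2\le Cb\,(\mathbb E\|g(y)\|^2+\nu)$.*

*(c) $\|\mathbb EJ-\bar J\|_F\le C\nu$.*

*Proof.* (a) The identity is immediate. The inequality follows from $\Sigma\succeq I$ and Bessel's inequality for the orthonormal coordinates of $\Sigma^{-1/2}\xi$.

(b) Let $\tilde J$ be (2) without the indicator. We have $|\omega_p|\le2$ and $\sum_p4/\tau_p\le80L^3\sqrt m$. The inequality $\|X\Gamma^\top\|_F\le\|X\|_F\|\Gamma\|_{\rm op}$ and Cauchy–Schwarz give
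$$\|\tilde J\|_F^2\le80\,b\,\frac{\|\Gamma\|_{\rm op}^2}{mL}\cdot\frac1{mL}\sum_{p,q}\|g(y+\sqrt{\tau_p}\zeta_q)\|^2. \tag{11}$$
This proves the first bound.

Let $\phi_V$ denote the $N(0,V)$ density, and let $\tau\le\tau_L=1/(12L\sqrt m)$. Under $N(0,\Sigma+\tau I)$, the variable $\log(\phi_{\Sigma+\tau I}/\phi_\Sigma)$ has the law of
$$\tfrac12\sum_{i=1}^m\big(t_iG_i^2-\log(1+t_i)\big),\qquad0\le t_i\le\tau .$$
By (5), it is at most $\tau(\sqrt{mL}+L)+m\tau^2/4\le1$, except with probability $2e^{-L}$. Therefore
$$\mathbb E\|g(y+\sqrt\tau\zeta_q)\|^2\le e\,\mathbb E\|g(y)\|^2+8R^2e^{-L}.$$
Substituting in (11) proves the second bound.

(c) For $\tau\ge0$, define
$$F(\tau)=-\int g(h+x)\,\nabla\phi_{\Sigma+\tau I}(x)^\top dx .$$
Then $F(0)=\bar J$. Since $\mathbb E[\zeta_q\mid\xi+\sqrt\tau\zeta_q=x]=\sqrt\tau(\Sigma+\tau I)^{-1}x$, we also have $\mathbb E\tilde J=\sum_p\omega_pF(\tau_p)$.

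The finite difference of order $2L$ annihilates polynomials of degree below $2L$. Applying it to $p\mapsto\pi(p^2\tau_1)$ shows that $\sum_p\omega_p\pi(\tau_p)=\pi(0)$ for every polynomial $\pi$ of degree below $L$. It remains to bound the Taylor remainder of $F$.

Write $\phi_{\Sigma+\tau I}$ as the convolution of $\phi_{I/2}$, $L$ copies of $\phi_{I/(2L)}$, and a probability measure. By the heat equation, each derivative in $\tau$ acts as half the Laplacian. Place one such operator on each of the $L$ copies, and the gradient on $\phi_{I/2}$. We have
$$\big\|\tfrac12\Delta\phi_{I/(2L)}\big\|_1\le L\sqrt{2m},\qquad\int\|\nabla\phi_{I/2}\|\le\sqrt{2m}.$$
Young's inequality gives $\|F^{(L)}(\tau)\|_F\le2R\sqrt{2m}\,(L\sqrt{2m})^L$. On $[0,\tau_L]$, the remainder after degree $L-1$ is thus at most
$$2R\sqrt{2m}\,(e\sqrt{2m}\,\tau_L)^L\le2R\sqrt{2m}\,e^{-L}.$$
As $\sum_p|\omega_p|\le2L$, we obtain $\|\mathbb E\tilde J-\bar J\|_F\le C\nu$.

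Finally, (7), (11) and Cauchy–Schwarz give $\mathbb E\|\tilde J-J\|_F\le C\sqrt{bm}\,e^{-L/2}\le C\nu$. ∎

**Step 1: Size of the queries.** Fix a batch. Let $\mathbb E_{\mathcal B}$ denote expectation conditional on everything before the batch, including $Z$. Put $W_{ji}=\sum_{t\in\mathcal B}\|g_{ji}(y_t)\|^2$.

Lemma 1 applies in each round, conditionally on the past and on $h_t$. Split $Q_{ji}$ into the sum of these conditional means and a martingale. Bound the first part by Cauchy–Schwarz with (a) and (c), and the second by orthogonality with (b). This gives
$$\mathbb E_{\mathcal B}\|Q_{ji}\|_F^2\le C_2\,b\,\big(\mathbb E_{\mathcal B}W_{ji}+|\mathcal B|\nu\big) \tag{12}$$
for a constant $C_2\ge1$. We also have the deterministic bounds
$$W_{ji}\le4bR^2,\quad\|Q_{ji}\|_F^2\le Cb^3R^2,\quad U_{ji}^2\le4bR^2W_{ji},\quad a_{ji}^2\le\kappa^2m\|Q_{ji}\|_F^2. \tag{13}$$

Let $\theta=1/(16C_2)$. For small $c_1$, (13) implies $\eta|\hat\rho_i|\le1/2$ and
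$$\eta\hat\rho_i^2\le\sum_jw_j\Big(\tfrac14W_{ji}+\frac\theta b\|Q_{ji}\|_F^2\Big). \tag{14}$$
In particular, the weights remain a positive probability vector. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and the fact that the final weights are at most one,
$$\sum_{\mathcal B}(\hat\rho_i-\eta\hat\rho_i^2)\le\frac{\log M}\eta\qquad\text{for every }i. \tag{15}$$

**Step 2: A pathwise bound.** Let $\bar\xi_t=\xi_t\mathbf 1\{\|\xi_t\|\le R\}$, and define
$$\rho_i=\sum_{t\in\mathcal B}\big(\|\bar v(y_t)-\bar\xi_t\|^2-\|v_i(y_t)-\bar\xi_t\|^2\big).$$
Expanding the squares gives
$$\rho_i=\sum_jw_j\Big(U_{ji}-2\sum_{t\in\mathcal B}\langle\bar\xi_t,g_{ji}(y_t)\rangle-\tfrac12W_{ji}\Big).$$
The definition of $\epsilon_{\mathcal B}$ gives
$$2a_{ji}\le2\langle\Sigma,Q_{ji}\rangle+\frac\theta b\|Q_{ji}\|_F^2+\frac b\theta\epsilon_{\mathcal B}^2 .$$
Combining these with (14) and (15),
$$\sum_{\mathcal B}\rho_i\le\frac{\log M}\eta+\frac b\theta\sum_{\mathcal B}\epsilon_{\mathcal B}^2+\sum_{\mathcal B}Y_{\mathcal B,i}, \tag{16}$$
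where
$$Y_{\mathcal B,i}=\sum_jw_j\Big(2\langle\Sigma,Q_{ji}\rangle-2\sum_{t\in\mathcal B}\langle\bar\xi_t,g_{ji}(y_t)\rangle+\frac{2\theta}b\|Q_{ji}\|_F^2-\tfrac14W_{ji}\Big).$$

**Step 3: Negative drift.** The weights are fixed before the batch begins. Put $V=\sum_jw_j\mathbb E_{\mathcal B}W_{ji}$.

By Lemma 1(a), Lemma 1(c) and (7), the first two terms of $Y_{\mathcal B,i}$ cancel in conditional expectation, up to $C|\mathcal B|/T$. Then (12) gives
$$\mathbb E_{\mathcal B}Y_{\mathcal B,i}\le-V/8+C|\mathcal B|/T .$$

By (13), each of the four terms inside the parentheses has magnitude at most $Cb^2R^2$. Each also has square at most $Cb^2R^2(W_{ji}+\|Q_{ji}\|_F^2/b)$. Hence
$$|Y_{\mathcal B,i}|\le Cb^2R^2,\qquad\mathbb E_{\mathcal B}Y_{\mathcal B,i}^2\le Cb^2R^2(V+|\mathcal B|\nu).$$

Take $\lambda=c/(bR)^2$ with $c$ small. Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb E_{\mathcal B}e^{\lambda Y_{\mathcal B,i}}\le e^{C\lambda|\mathcal B|/T}$. Iterating over batches, summing over $i$, and applying Jensen's inequality,
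$$\mathbb E\Big(\max_i\sum_{\mathcal B}Y_{\mathcal B,i}\Big)_+\le\frac{\log(1+Me^{C\lambda})}\lambda\le Cb^2R^2\log M. \tag{17}$$

**Step 4: Conclusion.** Suppose that $\|\xi_t\|\le R$ for all $t$. Projection onto the ball gives $\|v_i(y_t)-\xi_t\|\le\|f_i(y_t)-h_t\|$, and (1) gives $\hat h_t-h_t=\xi_t-\bar v(y_t)$. The realized regret is then at most $\max_i\sum_{\mathcal B}\rho_i$.

The complementary event has probability at most $Te^{-L}$. On it, the realized regret is at most $\sum_t(R+\|\xi_t\|)^2$. By Cauchy–Schwarz, this event contributes at most $CT^{3/2}R^2e^{-L/2}\le C$.

Now (16) and (17) yield
$$\mathcal R_T\le C(T+b)\max_{\mathcal B}\mathbb E\,\epsilon_{\mathcal B}^2+Cb^2R^2\log M .$$
Since $b\,\epsilon_{\mathcal B}^2\le Cbm$ and $b^2R^2\le Cm^2L^{11}$, the theorem follows. ∎

## Appendix D: Proof of Theorem 1

### 1) Upper bounds

Broadcasting $\hat h_t=y_t$ has regret at most $\kappa mT$. For the other bounds we apply Theorem 2 with three oracles.

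*Any stream.* Answer $\langle\hat\Sigma,Q\rangle$, where $\hat\Sigma$ uses all $n$ residuals. Then $\mathbb E\epsilon_{\mathcal B}^2\le\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2\kappa^2m^2/n$. This proves the upper bound in (ii).

*Open loop.* Symmetrize and normalize the query, and trim it at level $\alpha=\sqrt{\log(2M)/n}$. Answer using $\hat\Sigma$, and undo the normalization.

The matrices (3) do not involve the weights, so in open loop they are independent of $Z$. Apply (6), rescaled by $\kappa$, with $u=2\log(2M)+z$, and take a union bound over pairs. For every $z\ge0$,
$$\Pr\big(\epsilon_{\mathcal B}>C\alpha(1+z)\big)\le e^{-z}.$$
Thus $\mathbb E\epsilon_{\mathcal B}^2\le C(\log M)/n$. Choosing the best of the three servers so far proves the upper bound in (i).

*Sealed loop.* Run Algorithm 2 on the residuals $Z_i/\sqrt\kappa$, with $k=M^2T$ and $\delta=1/(2mn)$, and rescale its answers. The stream, the later noise and Algorithm 1 together form an analyst that accesses $Z$ only through the answers. Theorem 3 and the bound $\epsilon_{\mathcal B}\le2\kappa\sqrt m$ give
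$$\mathbb E\,\epsilon_{\mathcal B}^2\le C\,\frac{\log^3(2mn)\log(MTmn)}n .$$
This proves (iii).

### 2) A hard family of covariances

**Lemma 2.** *For every $M'\ge2$, there is a set $\mathcal S$ of at most $M'$ covariances satisfying Assumption 1 such that, for $\Sigma$ uniform on $\mathcal S$,*
$$\mathbb E\big\|\Sigma-\mathbb E[\Sigma\mid Z]\big\|_F^2\ge c\min\Big\{m,\frac{m^2}n,\frac{\log M'}n\Big\}.$$

*Proof.* Let $d=m(m+1)/2$. At least half of the $2^d$ symmetric sign matrices have operator norm at most $C\sqrt m$ [23, Cor. 4.4.8]. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ of them. Put
$$N=\max\big\{2,\ \lfloor\min\{M',\tfrac12e^{d/8},e^{mn}\}\rfloor\big\}.$$
Greedy selection and rescaling give $N$ symmetric matrices $A$ with $\|A\|_{\rm op}\le1$ and pairwise squared Frobenius distances at least $cm$. For $N=2$, use $\pm I$.

Let $\mathcal S$ consist of the matrices $\frac{1+\kappa}2I+\gamma A$, where $\gamma^2=c_0(\log N)/(mn)\le c_0$. They satisfy Assumption 1 if $c_0$ is small. Each corresponding Gaussian has relative entropy at most $C\gamma^2m$ with respect to $N(0,\frac{1+\kappa}2I)$. So the mutual information satisfies $I(\Sigma;Z)\le Cc_0\log N$.

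By data processing, identifying $\Sigma$ with probability at least $3/4$ requires $I(\Sigma;Z)\ge\mathrm{kl}(3/4\,\|\,1/N)\ge c\log N$, where $\mathrm{kl}$ is binary relative entropy. For small $c_0$ this fails.

Rounding an estimate to the nearest point of $\mathcal S$ now shows that every estimator has mean squared error at least $c\gamma^2m$. Finally, $\log N\ge c\min\{\log M',m^2,mn\}$. ∎

### 3) Lower bound for the open loop

In both lower bounds, the embeddings of the learning period are zero.

Take $M'=M$ and draw $\Sigma$ uniformly from $\mathcal S$. Draw the $h_t$ independently from $N(0,\kappa I-\Sigma)$. The uploads are then independent $N(0,\kappa I)$ vectors, independent of $(\Sigma,Z)$.

Use the candidates $f_S(y)=y-Sy/\kappa$ for $S\in\mathcal S$, repeating some if necessary. The conditional mean of $h_t$, given $\Sigma$ and all observations of the server, is $f_\Sigma(y_t)$. The expected excess loss over $f_\Sigma$ in round $t$ is therefore
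$$\mathbb E\|\hat h_t-f_\Sigma(y_t)\|^2\ge\frac{\mathbb E\|(\Sigma-\mathbb E[\Sigma\mid Z])\,y_t\|^2}{\kappa^2}=\frac{\mathbb E\|\Sigma-\mathbb E[\Sigma\mid Z]\|_F^2}\kappa. \tag{18}$$
Summing over $t$ and applying Lemma 2 proves the lower bound in (i).

### 4) Lower bound for the exposed loop

It suffices to treat $M=2$. Take $M'\ge e^{m^2}$ in Lemma 2, and put
$$\mu=\mathbb E\|\Sigma-\mathbb E[\Sigma\mid Z]\|_F^2\ge c\min\{m,m^2/n\}.$$

Assign a distinct center $z_{S,S'}\in\mathbb R^m$ to each ordered pair in $\mathcal S^2$. If $z=z_{S,S'}$ is the center nearest to $y$, with ties broken in a fixed way, define
$$f_1(y)=y-S(y-z)/\kappa,\qquad f_2(y)=y-S'(y-z)/\kappa .$$

After seeing $Z$, the stream draws $\Sigma'$ from the posterior law of $\Sigma$ given $Z$. It tosses a fair coin to select either $z=z_{\Sigma,\Sigma'}$ or $z=z_{\Sigma',\Sigma}$. It then draws the $h_t$ independently from $N(z,\kappa I-\Sigma)$.

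Reveal $z$ to the server, which can only help it. Given $Z$, the pair $(\Sigma,\Sigma')$ is exchangeable. So given $(Z,z)$, the true covariance is equally likely to be either matrix indexing $z$. The uploads are $N(z,\kappa I)$ in both cases and carry no further information.

As in (18), the expected excess loss over the map $y\mapsto y-\Sigma(y-z)/\kappa$ is, in each round, at least
$$\frac1\kappa\,\mathbb E\|\Sigma-\mathbb E[\Sigma\mid Z,z]\|_F^2=\frac{\mathbb E\|\Sigma-\Sigma'\|_F^2}{4\kappa}=\frac\mu{2\kappa}.$$

The candidate selected by the coin agrees with this map whenever $z$ is the nearest center. Moreover, $\|f_i(y)-y\|\le\|y-z\|$ everywhere. By dominated convergence, the two risks differ by at most $\mu/(4\kappa)$ if the centers are far enough apart. The regret averaged over $\Sigma$ is then at least $T\mu/(4\kappa)$, which proves the lower bound in (ii). ∎

## Appendix E: Proof of Corollary 1

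The server broadcasts clean embeddings during the learning period. The models therefore depend on $Z$ only through the later broadcasts, and the stream is sealed.

For any sequence of vectors of norm at most $\Lambda$, projected gradient descent with the stated step size satisfies $\sum_t\langle\hat G^t,\Theta^t-\Theta\rangle\le D\Lambda\sqrt T$ for all $\Theta$ in the domain [24]. Convexity and Assumption 3 give
$$\mathrm{Reg}_T\le D\Lambda\sqrt T+D\beta\sum_t\|\hat h_t-h_t\| .$$
By Cauchy–Schwarz, the last sum has expectation at most $\sqrt{T(Te_*^2+\mathcal R_T)}$. Theorem 1(iii) completes the proof. ∎
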